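# BEYOND THE ℓ₁ NORM: NEAR-OPTIMAL NUMBER FORMATS FOR LOW-PRECISION TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD with fixed-point iterates and randomized rounding converges to a noise ball proportional to the $\ell_1$ norm of the gradient noise. For sparse gradients this does not depend on the dimension $d$, but dense gradients cost an extra $\frac12\log_2 d$ bits per weight. We ask whether the $\ell_1$ norm is inherent in low-precision training, and show that it is a feature of fixed point. We construct formats that use the same number of bits and replace it by other norms. For linear models on $n$ arbitrary examples the factor $\sqrt d$ drops to $\sqrt{\log(2+n/d)}$, and for rank-one matrix gradients it drops to $d^{1/4}$. Both orders are optimal. For general noise we identify the quantity that replaces the $\ell_1$ norm: the least average width, in the directions of the noise, of a convex body of volume one. It determines the optimal number of bits per weight for unbiased rounding, at high accuracy, to within $\frac12\log_2\log d+O(1)$.

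## 1 INTRODUCTION

Storing a model in few bits during training saves memory, but each rounding adds noise. Low-precision SGD (LP-SGD) therefore stalls at a positive objective gap, its *noise ball*, however small the step size $\alpha$ is. For fixed point with quantization gap $\delta$, Li and De Sa (2019) proved that a random iterate $\bar w_T$ satisfies

$$\mathbf E[f(\bar w_T)-f(w^*)]\le \frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{\alpha\sigma^2+\delta\sigma_1}{2}+\frac{\delta^2L_1^2}{4\mu}. \tag{1}$$

Here $\sigma$ and $\sigma_1$ measure the gradient noise $\xi$ at the optimum in $\ell_2$ and $\ell_1$, $\mu$ is the strong convexity constant, and $L_1$ is an $\ell_2$-to-$\ell_1$ Lipschitz constant of the gradients. The leading term $\delta\sigma_1$ is dimension-free when gradients are sparse. When they are dense, $\sigma_1$ is of order $\sigma\sqrt d$.

Why should the $\ell_1$ norm appear, and could another format with as many bits do better? The number $\|u\|_1$ is the width in direction $u$ of the unit cube, which is the cell of the fixed-point grid. This suggests optimizing over the shape of the cell. With $h_K(u)=\max_{y\in K}\langle y,u\rangle$, define for a centered random vector $\xi$

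$$\sigma_\star(\xi)=2\inf\{\mathbf E\,h_K(\xi):\ K\subset\mathbb R^d\text{ a convex body of volume }1\}. \tag{2}$$

The cube gives $\sigma_\star\le\sigma_1$. Most bodies do not tile space, and a format may have very unequal cells, so it is not evident that (2) is either attainable or a barrier. Table 1 summarizes what we prove. Our contributions are the following.

- We construct formats in which a large family of norms takes the place of $\ell_1$. This gives a dimension-free noise ball for linear models with no sparsity assumption.
- We show that on quadratic objectives every format with unbiased rounding has noise ball $\Omega(\delta\sigma_\star)$, for every noise distribution.
- We show that for every noise distribution some format has noise ball $O(\delta\sigma_\star\sqrt{\log d})$, to first order in $\delta$, on all smooth convex problems with that noise.

**Table 1:** The coefficient $N$ of $\delta$ in the noise ball, up to absolute constants. Reaching a small objective gap $\epsilon$ with weights of size $R$ takes $\log_2(RN/\epsilon)+O(1)$ bits per weight. The first two rows are worst cases over their classes. The last two hold for each distribution.

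| Gradient samples | Fixed point | Our formats | Lower bound, all formats |
|---|---|---|---|
| Multiples of $n$ given vectors | $\sigma\sqrt d$ | $\sigma\sqrt{\log(2+n/d)}$ | $\sigma\sqrt{\log(2+n/d)}$ |
| Rank-one square matrices | $\sigma\sqrt d$ | $\sigma d^{1/4}$ | $\sigma d^{1/4}$ |
| Sign-symmetric noise, coordinates alike | $\sigma_1$ | $\sigma_1$ | $\sigma_1$ |
| Arbitrary noise | $\sigma_1$ | $\sigma_\star\sqrt{\log d}$ | $\sigma_\star$ |

## 2 Related Work

One line of work analyzes training in a given scalar format. Li et al. (2017) obtained a noise ball of order $\delta\sqrt d$. Li and De Sa (2019) proved (1) and extended it to logarithmic and floating-point grids. Yang et al. (2019) proved an $\Omega(\delta\sigma)$ lower bound for fixed point in one dimension. Kim and Park (2026) showed that a $\delta^2d$ term can be unavoidable for fixed-point gradient descent, and Wang and Mahoney (2026) derived scaling laws for stochastic rounding. We instead optimize over all sets of representable vectors.

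A second line uses richer representations. Unbiased vector quantization was developed by Pagès and Wilbertz (2012), and lattice codebooks have been used in quantization-aware training (Loeschcke et al., 2026). Sampling from an atomic decomposition is Maurey's method (Pisier, 1981), and is used to compress gradients by Wang et al. (2018) and Gandikota et al. (2019). Closest to our construction, Gural et al. (2020) collect updates in a low-rank buffer before writing them to low-precision weights. We use the same idea of a structured buffer, but count it as part of the format and prove that the resulting trade-off is optimal or nearly so.

The minimization in (2) is the variational form of Minkowski's problem (Schneider, 2014). Our lower bound uses its counterpart for entropy and optimal transport, in the spirit of Cordero-Erausquin and Klartag (2015) and Santambrogio (2016).

## 3 Dimension-Free Bounds Without Sparsity

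We minimize $f(w)=\mathbf E\tilde f(w)$ over $\mathbb R^d$ using independent samples $\tilde f_t$ and the update

$$w_{t+1}=Q\big(w_t-\alpha\nabla\tilde f_t(w_t)\big). \tag{3}$$

The output $\bar w_T$ is uniform on $w_0,\dots,w_{T-1}$. A *format* is a set $D\subset\mathbb R^d$. A *quantization function* is a random map $Q:\mathbb R^d\to D$, and it is *unbiased* if $\mathbf EQ(x)=x$ for all $x$. To compare formats at equal cost, we say that $D$ has *gap* $\delta$ if

$$\limsup_{R\to\infty}\frac{|D\cap[-R,R]^d|}{(2R/\delta)^d}\le1 .$$

Such a format covers a large range with asymptotically no more bits than the grid $\delta\mathbb Z^d$.

The proof of (1) rests on the bound $\mathbf E\|Q(x)-x\|_2^2\le\delta\|x-z\|_1$, valid for every grid point $z$. We will obtain it for other norms, at the price of a term that telescopes.

**Definition 1** *A* dictionary *is a finite set $\mathcal A=-\mathcal A\subset\mathbb R^d$ of* atoms *with $\|a\|_2\ge1$ for all $a\in\mathcal A$ and $\sum_{a\in\mathcal A}e^{-\|a\|_2^2}\le d$. Its norm, which is infinite off the span of $\mathcal A$, is*

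$$\|u\|_{\mathcal A}=\min\Big\{\sum_a\lambda_a\|a\|_2^2:\ u=\sum_a\lambda_aa,\ \lambda_a\ge0\Big\}.$$

The dictionary $\{\pm e_1,\dots,\pm e_d\}$ gives the $\ell_1$ norm. A dictionary may contain far more than $d$ directions, because $n$ directions only need atoms of length about $\sqrt{\log(n/d)}$.

**Lemma 1** *For every dictionary $\mathcal A$ and $\delta>0$ there are a format $D\ni0$ with gap $\delta$, an unbiased $Q$, and $\Phi:D\to[0,\infty)$ with $\Phi(0)=0$, such that for all $x\in\mathbb R^d$ and $z\in D$,*

$$\mathbf E\big[\|Q(x)-x\|_2^2+\Phi(Q(x))\big]\le\Phi(z)+12.5\,\delta\,\|x-z\|_{\mathcal A}. \tag{4}$$

A point of $D$ is a fixed-point vector with gap $10\delta$ plus a short unordered list of atoms, which we call its *journal*. Updates are appended to the journal, and a full journal is rounded into the fixed-point part. The journal takes at most $\log_210$ bits per weight, which the coarser grid repays.

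**Assumption 1** *Each $\tilde f$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $w^*$ with $\mathbf E\|\nabla\tilde f(w^*)\|_2^2\le\sigma^2$.*

**Assumption 2** *For all $w$, $\ \mathbf E\|\nabla\tilde f(w)\|_{\mathcal A}\le\sigma_{\mathcal A}+\sqrt{2L_{\mathcal A}(f(w)-f(w^*))}$.*

For the $\ell_1$ norm, the hypotheses behind (1) imply Assumption 2 with $\sigma_{\mathcal A}=\sigma_1$ and $L_{\mathcal A}=L_1^2/\mu$.

**Theorem 1** *Under Assumptions 1 and 2, run (3) from $w_0=0$ with the $Q$ of Lemma 1 and $\alpha\le1/(8L)$. Then*

$$\mathbf E[f(\bar w_T)-f(w^*)]\le\frac{\|w^*\|_2^2}{\alpha T}+2\alpha\sigma^2+13\,\delta\sigma_{\mathcal A}+157\,\delta^2L_{\mathcal A}.$$

*For every $R$ there is also a quantization function $Q_R$ with at most $2^{bd}$ values, where $b=\log_2(R/\delta+10)+2.1$, for which the same bound holds whenever $\|w^*\|_2\le R\sqrt d$. It is unbiased on $\|x\|_2\le(R-5\delta)\sqrt d$.*

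The second part plays the role of saturation in fixed point. It shows that no dependence on $d$ is hidden in the limit defining the gap.

**Corollary 1** *Under Assumption 1, there is a dictionary for which the noise ball in Theorem 1 is $13\,\delta\rho\sigma+157\,\delta^2\rho^2L$, where:*

*(a) $\rho=\sqrt{\max\{1,\ln(2n/d)\}}$ for a linear model $\tilde f_i(w)=\ell_i(\langle v_i,w\rangle)$, $1\le i\le n$;*

*(b) $\rho=3d^{1/4}$ if $w$ is an $m\times m$ matrix, $d=m^2$, and all gradient samples have rank at most one.*

The dictionary in (a) consists of the rescaled feature vectors, which SGD already reads, and does not depend on the labels. The dictionary in (b) does not depend on the data at all.

For $\epsilon\le\sigma^2/L$, it follows that $\log_2O(1+R\rho\sigma/\epsilon)$ bits per weight suffice. For dense gradients and $\|w^*\|_2=R\sqrt d$, both the linear and the logarithmic bounds of Li and De Sa (2019) have at least $\sqrt d$ in place of $\rho$.

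**Example.** Take least squares with $d=10^8$ and $n=10^{12}$, and features with entries $\pm d^{-1/2}$, as in Appendix B.2. The noise ball of fixed point is at least $2500\,\delta\sigma$ for every step size (Appendix B.3). Corollary 1 gives $41\,\delta\sigma$ to first order in $\delta$, a saving of almost six bits per weight.

## 4 The Best Format for a Given Noise

We now allow any format, and begin with the lower bound.

**Assumption 3** *We have $f(w)-f(w^*)=\frac12(w-w^*)^TH(w-w^*)$ with $H\succ0$. Given the past, the gradient sample at $w$ is distributed as $H(w-w^*)+\xi(w-w^*)$, where each $\xi(x)$ is centered with finite variance.*

The format may be tailored to $H$ and to the laws of the $\xi(x)$. Only $w^*$ is unknown. Put $c_d=d/(e\,(d!)^{1/d})$, so that $c_d\ge1/e$ and $c_d\to1$.

**Theorem 2** *Let Assumption 3 hold with $\sigma_\star(\xi(x))\ge\sigma_0$ for all $x$. Fix a format $D$ with gap $\delta$, a point $w_0\in D$, and step sizes $\alpha_t>0$ with $\sum_t\alpha_t=\infty$. Consider any rule that picks $w_{t+1}\in D$ with conditional mean $w_t-\alpha_t\nabla\tilde f_t(w_t)$, given the past and the current sample. If $\bar w_T=w_t$ with probability proportional to $\alpha_t$ for $t<T$, then*

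$$\sup_{w^*\in\mathbb R^d}\ \limsup_{T\to\infty}\ \mathbf E[f(\bar w_T)-f(w^*)]\ \ge\ \frac{c_d}{4}\,\delta\,\sigma_0 .$$

The rule may use the entire history, and $D$ need have no structure. The theorem concerns the stored iterates under unbiased rounding. It does not cover overflow, biased rounding, or a full-precision average of the iterates. For minibatch SGD, $\xi$ is the noise of a batch.

The lower bound is nearly attained for every distribution, by the unmodified update (3).

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\xi$ be centered with finite variance, and let $\bar\sigma>\sigma_\star(\xi)$. Then there is $M<\infty$, and for each $\delta>0$ a format with gap $\delta$ and an unbiased $Q$, such that*

$$\mathbf E[f(\bar w_T)-f(w^*)]\le\frac{\|w^*\|_2^2}{\alpha T}+M\alpha\sigma^2+C\,\delta\,\bar\sigma\sqrt{\ln(ed)}+M\delta^2L$$

*whenever Assumption 1 holds, $\nabla\tilde f(w^*)$ is distributed as $\xi$, $w_0=0$, and $\alpha\le1/(ML)$. The constant $M$ depends only on $\bar\sigma$ and the law of $\xi$.*

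To compare the two theorems, take a quadratic objective with additive noise $\xi$. Let $\mathcal E(\delta)$ be the infimum of the left side in Theorem 2 over formats with gap $\delta$, rounding rules and step sizes. Then

$$\frac{c_d}{4}\,\sigma_\star(\xi)\le\liminf_{\delta\to0}\frac{\mathcal E(\delta)}\delta\le\limsup_{\delta\to0}\frac{\mathcal E(\delta)}\delta\le C\sqrt{\ln(ed)}\;\sigma_\star(\xi).$$

Halving $\delta$ costs one bit per weight, so the two sides differ by $\frac12\log_2\ln(ed)+O(1)$ bits. Unlike $\sigma_1$, the quantity $\sigma_\star$ is invariant under all volume-preserving linear maps. Sparsity helps because it makes $\sigma_\star$ small, and it is only one of the ways in which this can happen.

## 5 Conclusion

The first-order noise ball of unbiased low-precision training is governed by $\sigma_\star$. Fixed point attains it up to a constant for sign-symmetric noise with coordinates of equal size. It can miss by a power of $d$ for dense linear models and rank-one gradients.

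We do not know whether the factor $\sqrt{\ln(ed)}$ in Theorem 3 is ever necessary. Also, our results count stored bits and not arithmetic. Reading a journal is slower than reading a fixed-point vector, and the formats of Theorem 3 are not explicit.

## A ALGORITHM

For a finite multiset $J$ of atoms, let $S(J)=\sum_{a\in J}a$ and $c(J)=\sum_{a\in J}\|a\|_2^2$. A *journal* is a multiset with $c(J)<d$. A *state* is a pair $s=(k,J)$ with $k\in\mathbb Z^d$ and $J$ a journal. In units where $10\delta=1$, its value is $w(s)=k+S(J)$.

**Algorithm 1** Adding an update to a state

> **given:** a state $(k,J)$ and an update $u$
> write $u=\sum_a\lambda_aa$ with $\lambda_a\ge0$ and $\sum_a\lambda_a\|a\|_2^2=\|u\|_{\mathcal A}$
> form $J'$ by adding to $J$ an independent $\mathrm{Poisson}(\lambda_a)$ number of copies of each atom $a$
> **if** $c(J')<d$ **then return** $(k,J')$
> **flush:** round $k+S(J')$ to $k'\in\mathbb Z^d$ by coordinatewise randomized rounding
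> **return** $(k',\emptyset)$

## B PROOF FOR RESULTS IN TABLE 1

The upper bounds are Corollary 1, Theorem 1 with the $\ell_1$ dictionary, and Theorem 3. Here we derive the lower bounds from Theorem 2. We often use that the unit Euclidean ball has volume at most $(2\pi e/d)^{d/2}$.

**Lemma 2** *(a) Restricting (2) to origin-symmetric bodies increases the infimum by a factor of at most 2. (b) If the law of $\xi$ is invariant under a compact group of orthogonal maps, (2) may be restricted to invariant bodies.*

**Proof.** Since $\xi$ is centered, $\mathbf Eh_K(\xi)$ is nonnegative and unchanged by translating $K$.

(a) The function $x\mapsto\mathrm{vol}(K\cap(x-K))$ has integral 1 and vanishes outside $2K$, so it is at least $2^{-d}$ somewhere. Thus a translate of $K$ contains a symmetric body of volume at least $2^{-d}$. Dilate this body to volume one.

(b) Average $h_K$ over the group. The result is the support function of an invariant body with the same expectation, and with volume at least one by the Brunn–Minkowski inequality. Shrink it to volume one. ∎

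### B.1 Sign-symmetric noise

Suppose that the law of $\xi$ is invariant under sign changes of the coordinates, and that $\mathbf E|\xi_j|=\sigma_1/d$ for all $j$. We claim that $\sigma_\star\ge\sigma_1/e$.

Take $K$ invariant, and let $p$ maximize $\prod_jp_j$ over the positive points of $K$. First-order optimality and invariance give $K\subset\{y:\sum_j|y_j|/p_j\le d\}$. Hence $1\le(2d)^d\prod_jp_j/d!\le(2e)^d\prod_jp_j$. Also $h_K(\xi)\ge\sum_jp_j|\xi_j|$. By the AM–GM inequality, $2\mathbf Eh_K(\xi)\ge2\sigma_1(\prod_jp_j)^{1/d}\ge\sigma_1/e$.

### B.2 Linear models and rank-one gradients

Consider two least-squares problems, both satisfying Assumptions 1 and 3:

- $\tilde f(w)=\frac12(\langle v,w-w^*\rangle-\sigma)^2$, with $v$ uniform on a symmetric spanning set of $n$ unit vectors;
- $\tilde f(w)=\frac12\|(w-w^*)v-\sigma u\|_2^2$, with $w\in\mathbb R^{m\times m}$ and $u,v$ independent and uniform on the unit sphere.

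In both, the gradient sample is $p+q$, where $q=\nabla\tilde f(w^*)$ and $(p,q)$ has the same law as $(p,-q)$. For any norm and any constant vector $y$, the triangle inequality gives

$$\mathbf E\|p-y+q\|=\tfrac12\mathbf E\big[\|p-y+q\|+\|p-y-q\|\big]\ge\mathbf E\|q\|. \tag{5}$$

Take $y=\mathbf Ep$ and the norm $h_K$ for symmetric $K$. By Lemma 2(a), Theorem 2 applies with $\sigma_0=\sigma_\star(q)/2$.

In the first problem, let $r$ divide $d$ and split the coordinates into blocks of size $r$. Let $v$ range over the vectors with entries $\pm r^{-1/2}$ on one block and zero elsewhere. Then $n=2^rd/r$, and B.1 gives $\sigma_\star(q)\ge\sigma\sqrt r/e=\Omega(\sigma\sqrt{\log(2+n/d)})$. This proves the first row for these values of $n$, which range from $2d$ to $2^d$.

In the second problem, take $K$ invariant under left and right multiplication by orthogonal matrices. Then $h_K(uv^T)$ is a constant $\beta$. Every matrix in $K$ has operator norm at most $\beta$, and so Frobenius norm at most $\beta\sqrt m$. Comparing volumes gives $1\le\beta\sqrt{2\pi e/m}$. Hence $\sigma_\star(q)\ge\sqrt{2/(\pi e)}\,\sigma d^{1/4}$.

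### B.3 Fixed point

On $\delta\mathbb Z^d$ we have $\|w_{t+1}-w_t\|_2^2\ge\delta\|w_{t+1}-w_t\|_1$. For the problems of B.2, unbiasedness, Jensen's inequality and (5) therefore give

$$\mathbf E\|w_{t+1}-w^*\|_2^2\ge\mathbf E\|w_t-w^*\|_2^2-4\alpha\,\mathbf E[f(w_t)-f(w^*)]+\alpha\delta\sigma_1,$$

where $\sigma_1=\mathbf E\|q\|_1$. If the noise ball is finite, then $\mathbf E\|w_T-w^*\|_2^2$ is bounded along a subsequence. Summing over $t$ shows that the noise ball is at least $\delta\sigma_1/4$. Finally, $\sigma_1=\sigma\sqrt d$ for features with entries $\pm d^{-1/2}$, and $\sigma_1=\sigma(\mathbf E\|u\|_1)^2\ge\frac2\pi\sigma\sqrt d$ in the rank-one problem.

## C PROOF FOR THEOREMS

We first prove Lemma 1 and three further lemmas.

**Proof of Lemma 1.** By scaling, assume $10\delta=1$. Since $-\ln(1-x)\le1.25x$ on $[0,1/e]$, the number of journals is at most

$$\sum_{\text{multisets }J}e^{d-c(J)}=e^d\prod_{a\in\mathcal A}\big(1-e^{-\|a\|_2^2}\big)^{-1}\le e^{2.25d}<10^d .$$

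The set $D$ of values of states is thus a union of at most $10^d$ translates of $\mathbb Z^d$, and has gap $1/10$.

Put $\phi(s)=c(J)/4$ for $s=(k,J)$, and let $s'$ be the output of Algorithm 1. The mean and variance of the Poisson distribution give

$$\mathbf ES(J')=S(J)+u,\qquad \mathbf E\|S(J')-S(J)-u\|_2^2=\|u\|_{\mathcal A},\qquad \mathbf Ec(J')=c(J)+\|u\|_{\mathcal A}. \tag{6}$$

Given $J'$, a flush is unbiased, adds variance at most $d/4\le c(J')/4$, and resets $\phi$ to zero. So with $x=w(s)+u$ we have $\mathbf Ew(s')=x$ and

$$\mathbf E\big[\|w(s')-x\|_2^2+\phi(s')\big]\le\phi(s)+\tfrac54\|x-w(s)\|_{\mathcal A}. \tag{7}$$

To obtain a function of $x$ alone, choose the state $s$ minimizing the right side of (7), breaking ties in a fixed order, and set $Q(x)=w(s')$. The minimum exists because $\|\cdot\|_{\mathcal A}\ge\|\cdot\|_2$ and only finitely many states have values in a bounded set. If the right side is infinite for all $s$, use randomized rounding to $\mathbb Z^d$. With $\Phi(z)=\min\{\phi(s):w(s)=z\}$, inequality (7) implies (4). Note that $\Phi$ vanishes on $\mathbb Z^d$. ∎

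The next lemma allows a linear change of variables inside the norm, without changing the update (3).

**Lemma 3** *Let $\mathcal A$ be a dictionary spanning $\mathbb R^d$, and let $B\succ0$ have determinant one. There is $M_0<\infty$ such that, for each $\delta>0$, Lemma 1 holds with the right side of (4) replaced by*

$$\Phi(z)+20\,\delta\,\|B(x-z)\|_{\mathcal A}+\delta\langle\nu(z),x-z\rangle+M_0\|x-z\|_2^2,$$

*for some function $\nu:D\to\mathbb R^d$ with $\|\nu(z)\|_2\le M_0$.*

**Proof.** Assume $10\delta=1$, and work in an orthonormal basis in which $B$ is diagonal. Let $\theta=\min_jB_{jj}^2$. Give the state $s=(k,J)$ the value and potential

$$w(s)=Bk+\theta B^{-1}S(J),\qquad \phi(s)=\phi(J)=\tfrac\theta2\big(c(J)+\|S(J)\|_2^2\big).$$

The values form at most $10^d$ translates of a lattice of determinant one, so the gap is again $1/10$.

To add $u$, form $J'$ as in Algorithm 1 for the update $Bu/\theta$. By (6), the value changes by $u$ in expectation, with variance at most $\theta^2\|B^{-1}\|^2\|Bu/\theta\|_{\mathcal A}=\|Bu\|_{\mathcal A}$. Also by (6),

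$$\mathbf E\phi(J')-\phi(J)=\|Bu\|_{\mathcal A}+\langle BS(J),u\rangle+\|Bu\|_2^2/(2\theta).$$

If $c(J')\ge d$, flush by randomized rounding to $B\mathbb Z^d$. The variance in each coordinate is at most its grid spacing times its distance to any grid point. The flush therefore adds variance at most

$$\sum_jB_{jj}\cdot\frac{\theta|S(J')_j|}{B_{jj}}=\theta\|S(J')\|_1\le\tfrac\theta2\big(d+\|S(J')\|_2^2\big)\le\phi(J').$$

Hence (7) holds with right side $\phi(s)+2\|Bu\|_{\mathcal A}+\langle BS(J),u\rangle+\|Bu\|_2^2/(2\theta)$, where $u=x-w(s)$.

Define $Q$ and $\Phi$ by minimization as before. Put $\nu(z)=10BS(J)$, where $J$ is the journal of a state attaining $\Phi(z)$. There are finitely many journals, so $\nu$ is bounded. Rescaling to general $\delta$ leaves $M_0$ unchanged. ∎

**Lemma 4** *For every origin-symmetric convex body $K$ of volume one, there are $B\succ0$ with determinant one and a dictionary $\mathcal A$ such that $\|Bu\|_{\mathcal A}\le C_0\sqrt{\ln(ed)}\,h_K(u)$ for all $u$. The constant $C_0$ is absolute.*

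**Proof.** Let $G$ be a standard Gaussian vector and $\kappa_d$ the volume of the unit Euclidean ball. We use three known results, with absolute constants $C_1$ and $C_2$.

1. *Blaschke–Santaló inequality* (see Schneider, 2014). The polar body $U=\{u:h_K(u)\le1\}$ satisfies $\mathrm{vol}(U)\,\mathrm{vol}(K)\le\kappa_d^2$.
2. *Reverse Urysohn inequality* (Paouris and Pathak, 2026; Bizeul, 2026). Every convex body $U$ has a volume-preserving linear image with $\mathbf Eh_{BU}(G)\le C_1\sqrt{d\ln(ed)}\,(\mathrm{vol}(U)/\kappa_d)^{1/d}$.
3. *Convex hull theorem* (Talagrand, 1987). If $V\ni0$ is compact and $\omega=\mathbf Eh_V(G)$, then $V$ lies in the closed convex hull of a sequence $\{\pm t_j\}_{j\ge1}$ with $\|t_j\|_2\le C_2\omega/\sqrt{\ln(j+1)}$.

By 1 and 2, there is $B$ with $\omega=\mathbf Eh_{BU}(G)\le C_1\sqrt{2\pi e\ln(ed)}$. By polar decomposition and rotation invariance of $G$, we may take $B\succ0$. Apply 3 to $V=BU$. Since $t_j\to0$ and $h_V$ is bounded below by a positive constant on the unit sphere, finitely many nonzero $\pm t_j$ already contain $V$ in their convex hull.

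For these $j$, take the atoms $\pm a_j$ with $a_j=2C_2\omega\,t_j/\|t_j\|_2^2$. Then $\|a_j\|_2^2\ge4\ln(j+1)\ge1$, and $\sum_ae^{-\|a\|_2^2}\le2\sum_{j\ge1}(j+1)^{-4}\le1$. So the atoms form a dictionary. Writing $t_j$ as a multiple of $a_j$ gives $\|t_j\|_{\mathcal A}\le2C_2\omega$. By convexity the same bound holds on all of $BU$, which is the claim. ∎

For the lower bound, write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{ent}$ for differential entropy, both in nats.

**Lemma 5** *Let $Y$ have a density, finite differential entropy and finite second moment. Let $\xi$ be centered with finite variance. Then $Y$ and $\xi$ can be coupled so that*

$$\mathbf E\langle Y,\xi\rangle\ge\tfrac12c_d\,\sigma_\star(\xi)\,e^{\operatorname{ent}(Y)/d}.$$

**Proof.** If $\sigma_\star=0$, take the independent coupling. Otherwise let $\Gamma$ be the maximum of $\mathbf E\langle Y,\xi\rangle$ over couplings. By Kantorovich duality (Villani, 2003, Chapter 2), the maximum is attained and $\Gamma=\mathbf E\varphi(Y)+\mathbf E\varphi^*(\xi)$ for a lower semicontinuous convex function $\varphi$ and its conjugate, with both terms finite. Add a constant to $\varphi$ so that $\mathbf E\varphi^*(\xi)=0$. Then $\varphi(y)\ge\mathbf E[\langle y,\xi\rangle-\varphi^*(\xi)]=0$ for all $y$.

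Any convex body $K\subset\{\varphi\le r\}$ has $h_K\le r+\varphi^*$. Hence $\frac12\sigma_\star\mathrm{vol}(K)^{1/d}\le\mathbf Eh_K(\xi)\le r$, and so $\mathrm{vol}\{\varphi\le r\}\le(2r/\sigma_\star)^d$. For $\tau>0$,

$$\int e^{-\varphi/\tau}=\int_0^\infty e^{-r}\,\mathrm{vol}\{\varphi\le\tau r\}\,dr\le d!\,(2\tau/\sigma_\star)^d .$$

Gibbs' inequality now gives $\operatorname{ent}(Y)\le\Gamma/\tau+\ln d!+d\ln(2\tau/\sigma_\star)$. The left side is finite, so $\Gamma>0$. Take $\tau=\Gamma/d$ and rearrange. ∎

**Proof of Theorem 1.** Condition on $w_t$, and write $g=\nabla\tilde f_t(w_t)$ and $\Delta=f(w_t)-f(w^*)$. Assumption 1 implies the standard bounds (Johnson and Zhang, 2013)

$$\mathbf E\|g-\nabla\tilde f_t(w^*)\|_2^2\le2L\Delta,\qquad \mathbf E\|g\|_2^2\le2\sigma^2+4L\Delta. \tag{8}$$

Let $V_y(z)=\|z-y\|_2^2+\Phi(z)$. By unbiasedness,

$$\mathbf EV_y(Q(x))=\|x-y\|_2^2+\mathbf E\big[\|Q(x)-x\|_2^2+\Phi(Q(x))\big]. \tag{9}$$

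Take $y=w^*$ and $x=w_t-\alpha g$, and apply (4) with $z=w_t$. Convexity, (8) and Assumption 2 give

$$\mathbf EV_{w^*}(w_{t+1})\le V_{w^*}(w_t)-2\alpha\Delta+\alpha^2(2\sigma^2+4L\Delta)+12.5\,\alpha\delta\big(\sigma_{\mathcal A}+\sqrt{2L_{\mathcal A}\Delta}\big). \tag{10}$$

We have $4L\alpha^2\Delta\le\alpha\Delta/2$ and $12.5\,\delta\sqrt{2L_{\mathcal A}\Delta}\le\Delta/2+157\,\delta^2L_{\mathcal A}$. Substitute these, take expectations, sum over $t<T$, and divide by $\alpha T$. Since $V_{w^*}\ge0$ and $V_{w^*}(0)=\|w^*\|_2^2$, the first claim follows.

For the second claim, assume again that $10\delta=1$. Let $\Omega$ be the centered ball of radius $R\sqrt d$, and let $D_R$ be the set of points of $D$ with norm at most $(R+\frac12)\sqrt d$. Placing a unit cube around each point shows that every translate of $\mathbb Z^d$ contributes at most $(\sqrt{2\pi e}\,(R+1))^d$ points. In the original units, $|D_R|\le(\sqrt{2\pi e}\,(R/\delta+10))^d\le2^{bd}$.

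For $y\in\Omega$, comparison with the nearest integer point shows that every minimizer of $V_y$ on $D$ is within $\sqrt d/2$ of $y$. It therefore lies in $D_R$. Fix $x$ and consider the game in which a distribution $\pi$ on $D_R$ minimizes, and $y\in\Omega$ maximizes,

$$\mathbf E_{z\sim\pi}V_y(z)-\|x-y\|_2^2 .$$

This payoff is affine in each variable, so there is a saddle point $(\pi,y_0)$. Let $Q_R(x)$ have law $\pi$. For each $y$, the least payoff is at most the last term of (9), so the value of the game is too. Thus $\mathbf EV_y(Q_R(x))\le\mathbf EV_y(Q(x))$ for all $y\in\Omega$, and (10) holds for $Q_R$.

If $x\ne\mathbf EQ_R(x)$, optimality of $y_0$ forces $\|y_0\|_2=R\sqrt d$ and $x-\mathbf EQ_R(x)=\lambda y_0$ with $\lambda>0$. Since $\pi$ is supported within $\sqrt d/2$ of $y_0$, this implies $\|x\|_2>(R-\frac12)\sqrt d$. ∎

**Proof of Corollary 1.** It suffices to find a dictionary with $\|g\|_{\mathcal A}\le\rho\|g\|_2$ for every gradient sample $g$. Then (8) gives Assumption 2 with $\sigma_{\mathcal A}=\rho\sigma$ and $L_{\mathcal A}=\rho^2L$.

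(a) Take $\mathcal A=\{\pm\rho\,v_i/\|v_i\|_2:v_i\ne0\}$. This is a dictionary because $\rho\ge1$ and $2ne^{-\rho^2}\le d$. Each gradient sample is a multiple of one atom.

(b) Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Every unit vector has inner product at least $7/8$ with a point of $\mathcal N$, so the convex hull of $\mathcal N$ contains the ball of radius $7/8$. Take $\mathcal A=\{\pm2\sqrt m\,pq^T:p,q\in\mathcal N\}$, which is a dictionary because $2\cdot25^me^{-4m}\le1$. For unit vectors $u$ and $v$, we get $\|uv^T\|_{\mathcal A}\le(8/7)^2\cdot2\sqrt m\le3\sqrt m$. ∎

**Proof of Theorem 2.** The idea is to split the entropy of $w_t$ in two. One part is spent on locating $w^*$, and the rest must absorb the noise.

Let $\epsilon<\infty$ exceed the supremum in the theorem. For $R\ge1$ and an integer $T_0$, let $\Omega$ be the set of $w^*\in[-R,R]^d$ whose expected gap at $\bar w_T$ is at most $\epsilon$ for all $T\ge T_0$. These sets increase to the whole cube as $T_0\to\infty$. Take $T_0$ with $\mathrm{vol}\,\Omega>0$, and draw $w^*$ uniformly from $\Omega$.

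Put $X_t=w_t-w^*$ and $e_t=\frac12\mathbf EX_t^THX_t$. Write $\operatorname{avg}$ for the $\alpha_t$-weighted average over $t<T$, where $T\ge T_0$. Then $\operatorname{avg}e_t\le\epsilon$. Let $Y\sim N(0,H^{-1})$.

*Step 1: the total entropy is limited.* Let $r(z)=\max\{\|z\|_\infty-R,0\}/\sqrt R$. Since $D$ has gap $\delta$, as $R\to\infty$,

$$Z:=\sum_{z\in D}e^{-r(z)}=\int_0^\infty e^{-s}\,\big|\{z\in D:\|z\|_\infty\le R+s\sqrt R\}\big|\,ds\le(1+o(1))(2R/\delta)^d .$$

By Gibbs' inequality, $\operatorname{Ent}(w_t)\le\ln Z+\mathbf Er(w_t)$. Also $\mathbf Er(w_t)\le\sqrt{2e_t/(\lambda_{\min}(H)R)}$. Hence

$$\operatorname{avg}\operatorname{Ent}(w_t)\le d\ln(2R/\delta)+\eta_R,$$

where $\eta_R\to0$ does not depend on $T_0$ or $T$.

*Step 2: little entropy remains given $w^*$.* Computing the mutual information in two ways gives

$$\operatorname{Ent}(w_t\mid w^*)=\operatorname{Ent}(w_t)-\ln\mathrm{vol}\,\Omega+\operatorname{ent}(w^*\mid w_t).$$

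Gaussians maximize entropy under a quadratic constraint, so $\operatorname{ent}(w^*\mid w_t)\le\operatorname{ent}(X_t)\le\operatorname{ent}(Y)+\frac d2\ln(2e_t/d)$. By concavity of the logarithm,

$$\operatorname{avg}\operatorname{Ent}(w_t\mid w^*)\le\operatorname{ent}(Y)+\frac d2\ln\frac{2\epsilon}{d\delta^2}+\eta,\qquad \eta=\eta_R+\ln\frac{(2R)^d}{\mathrm{vol}\,\Omega}. \tag{11}$$

*Step 3: low entropy makes the iterates spread.* In this step, condition on $w^*$. Let $\Psi_t$ be the maximum of $\mathbf E\langle Y,X_t\rangle$ over couplings of $Y$ and $X_t$, and fix an optimal coupling. The variable $X_t$ is discrete. For each of its values $x$, the conditional law of $Y$ has a bounded density and finite second moment. Couple it with $-\xi(x)$ by Lemma 5, noting that $\sigma_\star(-\xi(x))=\sigma_\star(\xi(x))$.

This defines a joint law of $(Y,X_t,\xi_t)$ in which $(Y,X_t)$ is optimally coupled and $(X_t,\xi_t)$ has its true law, where $\xi_t$ is the noise at step $t$. Jensen's inequality and $\operatorname{ent}(Y\mid X_t)\ge\operatorname{ent}(Y)-\operatorname{Ent}(X_t)$ give

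$$\mathbf E\langle Y,-\xi_t\rangle\ge\tfrac12c_d\sigma_0\,e^{(\operatorname{ent}(Y)-\operatorname{Ent}(X_t))/d}.$$

Now draw $X_{t+1}$ from its true conditional law given $(X_t,\xi_t)$, conditionally independently of $Y$. Its conditional mean is $X_t-\alpha_t(HX_t+\xi_t)$. This is one coupling of $Y$ and $X_{t+1}$. Using the Cauchy–Schwarz inequality and $\mathbf EY^THY=d$, we obtain

$$\Psi_{t+1}\ge\Psi_t-\alpha_t\sqrt{d\,\mathbf EX_t^THX_t}+\tfrac12\alpha_tc_d\sigma_0\,e^{(\operatorname{ent}(Y)-\operatorname{Ent}(X_t))/d}. \tag{12}$$

*Step 4: conclusion.* Sum (12) over $t<T$, using $\Psi_0=0$ and $\Psi_T\le(\mathbf E\|Y\|_2^2\,\mathbf E\|X_T\|_2^2)^{1/2}$. Then average over $w^*$. Jensen's inequality and (11) yield

$$\frac{(\mathbf E\|Y\|_2^2\,\mathbf E\|X_T\|_2^2)^{1/2}}{\sum_{t<T}\alpha_t}+\sqrt{2d\epsilon}\ \ge\ \tfrac12c_d\sigma_0\,\delta\sqrt{\frac d{2\epsilon}}\;e^{-\eta/d}.$$

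Since $\sum_t\alpha_t=\infty$ and $\operatorname{avg}e_t\le\epsilon$ for all large $T$, we have $\liminf_Te_T\le\epsilon$. The first term therefore vanishes along a subsequence, which leaves $\epsilon\ge\frac14c_d\delta\sigma_0e^{-\eta/d}$. Let $T_0\to\infty$ and then $R\to\infty$, so that $\eta\to0$. ∎

**Proof of Theorem 3.** By Lemma 2(a), there is an origin-symmetric body $K$ of volume one with $\mathbf Eh_K(\xi)\le\bar\sigma$. Lemma 4 gives $B$ and a spanning dictionary $\mathcal A$ with

$$\mathbf E\|B\xi\|_{\mathcal A}\le C_0\bar\sigma\sqrt{\ln(ed)}.$$

Take the format and quantization function of Lemma 3, and put $M_1=M_0+20\max_{\|u\|_2=1}\|Bu\|_{\mathcal A}$.

Follow the proof of Theorem 1. Given $w_t$, the linear term in Lemma 3 has expectation $-\alpha\delta\langle\nu(w_t),\nabla f(w_t)\rangle$. By (8), both $\|\nabla f(w_t)\|_2$ and $\mathbf E\|g-\nabla\tilde f_t(w^*)\|_2$ are at most $\sqrt{2L\Delta}$. So (10) becomes

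$$\mathbf EV_{w^*}(w_{t+1})\le V_{w^*}(w_t)-2\alpha\Delta+(1+M_0)\alpha^2(2\sigma^2+4L\Delta)+\alpha\delta\big(20\,\mathbf E\|B\xi\|_{\mathcal A}+M_1\sqrt{2L\Delta}\big).$$

Let $M=\max\{8(1+M_0),M_1^2\}$. For $\alpha\le1/(ML)$ we have $4(1+M_0)L\alpha^2\Delta\le\alpha\Delta/2$. Also $\delta M_1\sqrt{2L\Delta}\le\Delta/2+M\delta^2L$. Summing as before proves the theorem with $C=20C_0$. ∎
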